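# Limits of smoothed quantile regression for censored residual life with many covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Caplan and Kang (2022) fit quantile regression for residual life by smoothing a censoring-weighted estimating equation, with a smoothing matrix that is either fixed or iterated. We study how close to the end of follow-up this approach can be taken when the number $p$ of coefficients grows with the number $n$ of subjects at risk. Let $\Delta>0$ be the probability of failure during follow-up minus the quantile level, and let $\gamma$ be the variance of the censoring weight. We take independent sub-Gaussian covariates with zero slopes, a positive fraction of subjects censored at the end of the study, $(\log n)^2\ll p\ll n$, and $\Delta\ll\sqrt{p/n}$. Under mild conditions on the failure density and the resampling weights, the estimation error is
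$$\sqrt{p/n}\,\exp\Big\{(k+o_p(1))\frac{\gamma p}{2n\Delta^2}\Big\}.$$
Here $k=1$ for the non-smooth estimator and for smoothing matrices of order $1/n$, while $k=2$ at every fixed point of the iteration with exact resampling variance. The formula holds when $k\gamma p/\{n\Delta^2\log(n/p)\}$ has limit below one. When the limit exceeds one, the estimator does not exist, with probability tending to one. A one-sided penalty restores the rate $\sqrt{p/n}$ in this setting. We also find the exact existence threshold for the non-iterative estimators at a fixed quantile level with $p$ proportional to $n$, for Gaussian null covariates together with finitely many bounded covariates that may affect survival.

## 1 Introduction

A patient who returns for a check-up with a restored tooth still intact wants to know how much longer it will last. A regression quantile of residual life answers this question, provided that the study followed its subjects for long enough. In practice one inspects the Kaplan–Meier curve and chooses a level that the curve reaches. We show that this check can be insufficient when many covariates are fitted.

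Regression for residual life quantiles was studied by Jung et al. (2009), Kim et al. (2012) and Li et al. (2016). The equation of Li et al. applies an inverse probability of censoring weight to the failure indicator alone, as Peng and Fine (2009) did for competing risks. The same form appears in the causal analysis of Hong et al. (2026). Kim, Caplan and Kang (2022), hereafter KCK, applied the induced smoothing of Brown and Wang (2005) to this equation. For a fixed dimension and quantile level, they established that the smoothed and non-smooth estimators have the same normal limit. They gave a simple algorithm with a fixed smoothing matrix and an iterative algorithm that updates it. The two performed similarly in their simulations, which also showed poor estimation under heavy censoring.

Convergence of a related iteration in fixed dimension was proved by Zhang et al. (2013). He et al. (2022) treated growing dimension for a different, martingale-based smoothed estimator. Sharp existence thresholds with $p$ proportional to $n$ are known for logistic regression (Candès and Sur 2020) and single-index M-estimators (Koriyama and Bellec 2025), and Zhang et al. (2022) studied this transition for Cox regression. The general theorem of Koriyama and Bellec requires losses that are bounded below. It does not cover the present equation, in which a censored subject contributes a linear loss. To our knowledge, neither the existence threshold of this equation nor its error near the end of follow-up has been determined.

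We obtain both for independent covariates that have no effect on survival. The model is then correctly specified, and every true conditional quantile lies strictly inside the follow-up period. Nevertheless, when the margin $\Delta$ falls below $\sqrt{p/n}$, the error grows exponentially in $p/(n\Delta^2)$ until the solution disappears. Iterating the smoothing matrix doubles the exponent. It can therefore worsen the rate by a power of $n/p$, and it needs a margin $\sqrt2$ times as large to have a solution at all. A second theorem, for Gaussian null covariates and finitely many other covariates, gives the existence threshold at a fixed quantile level.

Section 2 describes the model and estimators, and Section 3 describes the algorithms. The results are stated in Section 4 and evaluated in Section 5. Section 6 discusses their scope. Proofs are in the appendices.

## 2 Model and Estimation

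### 2.1 Semiparametric quantile regression model

Let $T$ be a failure time, $C$ a censoring time, $Z=\min(T,C)$ and $\delta=I[T\le C]$. The covariate vector $X\in\mathbb R^p$ has first entry one. Only subjects with $Z>t_0$ contribute to the analysis at time $t_0$. We therefore condition all probabilities on this event, and let $(Z_i,\delta_i,X_i)$, $i=1,\dots,n$, be independent observations on such subjects. The model is
$$P\{\log(T-t_0)\le X^\top\beta_0\mid X\}=\tau .$$

Put $Y_i=\log(Z_i-t_0)$ and $w_i=\delta_i\hat G(t_0)/\hat G(Z_i)$, where $\hat G$ is the Kaplan–Meier estimator for $C$. For $a\in[0,1]^n$ define
$$U(a)=\sum_{i=1}^nX_i(w_ia_i-\tau),\qquad \mathcal P=\{a\in[0,1]^n:U(a)=0\}.$$
We use sums where KCK use averages.

### 2.2 Estimation via non-smooth functions

The estimator $\hat\beta_{NS}$ is any minimizer of the convex function
$$\ell(\beta)=\sum_iw_i(Y_i-X_i^\top\beta)_++d^\top\beta,\qquad d=\sum_i(w_i-\tau)X_i. \tag{1}$$
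Equivalently, some $a\in\mathcal P$ has $a_i=1$ when $Y_i<X_i^\top\beta$ and $a_i=0$ when $Y_i>X_i^\top\beta$.

The usual $L_1$ program represents the linear part of (1) by two pseudo-observations involving a large constant. If $\ell$ has no minimizer, that program still returns a value, but the value diverges as the constant grows.

### 2.3 Estimation via induced smoothed functions

For a positive definite matrix $H$, let
$$\sigma_i=(X_i^\top HX_i)^{1/2},\qquad a_i(\beta,H)=\Phi\Big(\frac{X_i^\top\beta-Y_i}{\sigma_i}\Big).$$
The estimator $\hat\beta_{IS}$ solves $U\{a(\beta,H)\}=0$. Its versions are the minimizers of
$$\ell_H(\beta)=E_W\,\ell(\beta+H^{1/2}W),\qquad W\sim N(0,I_p).$$

### 2.4 Variance estimation

Write $\mathcal I(a)=\phi\{\Phi^{-1}(a)\}$, with $\mathcal I(0)=\mathcal I(1)=0$. This function is strictly concave and satisfies $\mathcal I(a)=\mathcal I(1-a)$. The derivative of the smoothed estimating function is
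$$A(\beta,H)=\sum_iw_i\,\mathcal I\{a_i(\beta,H)\}\,X_iX_i^\top/\sigma_i .$$

Let $\eta_1,\dots,\eta_n$ be i.i.d. positive multipliers with mean and variance one, independent of the data. Let $w_i^*$ be the weight obtained when subject $j$ receives mass $\eta_j$ in the Kaplan–Meier estimator. The resampling variance is
$$V(a)=\operatorname{Var}_*\Big\{\sum_i\eta_iX_i(w_i^*a_i-\tau)\Big\},$$
where the variance is conditional on the data. KCK approximate it by simulation. We use its exact value.

## 3 Computation

The simple algorithm of KCK computes $\hat\beta_{IS}$ at a fixed matrix such as $H=I_p/n$. Their iterative algorithm alternates a Newton step for $\beta$ with a sandwich update of $H$. A fixed point is a pair $(\beta,H)$, with $H$ positive definite, such that
$$U(a)=0,\qquad H=A(\beta,H)^{-1}V(a)A(\beta,H)^{-1},\qquad a=a(\beta,H). \tag{2}$$
We write $\hat\beta_{IT}$ for the first component of any fixed point. If (2) has no solution, the iteration cannot converge to an estimate with a positive definite covariance matrix. If $\mathcal P$ is empty, none of $\hat\beta_{NS}$, $\hat\beta_{IS}$ and $\hat\beta_{IT}$ exists.

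For comparison, let $\nu$ be the end of follow-up and let $\hat\beta_{PEN}$ minimize
$$\ell(\beta)+\tfrac12\sum_i\{X_i^\top\beta-\log(\nu-t_0)\}_+^2 . \tag{3}$$
The penalty and its gradient vanish whenever the fitted quantiles lie within follow-up, as KCK assume of the true quantiles.

## 4 Asymptotic properties

We use the following conditions. The law of $(T,C)$ and the law of the multipliers do not depend on $n$.

**C1.** $C$ is independent of $(T,X)$, with $P(C\le\nu)=1$ and $P(C=\nu)>0$. The failure time has a conditional density given $X$, and $\tau^*=P(T\le\nu)$ lies in $(0,1)$.

**C2.** $X=(1,g^\top)^\top$, where $g$ is independent of $T$. The coordinates of $g$ are independent, with mean zero and variance one, and $Ee^{sg_j}\le e^{K_0s^2}$ for all real $s$ and a constant $K_0$.

**C3.** The density of $\log(T-t_0)$ is bounded, and is bounded away from zero on a left neighbourhood of $\log(\nu-t_0)$.

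**C4.** The multipliers have finite moments of all positive orders and of some negative order. Standard exponential multipliers qualify.

The atom at $\nu$ is Condition C3(a) of KCK. Put $G(t)=P(C\ge t)$ and $\omega=\delta/G(Z)$. Then $\omega$ is bounded and $E\omega=\tau^*$. For $\tau=\tau_n<\tau^*$, define
$$\gamma=\operatorname{Var}(\omega),\qquad \Delta=\tau^*-\tau,\qquad u^2=\frac{\gamma p}{n\Delta^2}.$$
We write $\|\cdot\|$ for the Euclidean or operator norm. "With high probability" (w.h.p.) means with probability tending to one.

**Theorem 1.** *Assume C1–C4, $p/n\to0$, $p/(\log n)^2\to\infty$ and $u\to\infty$. Set $k=1$ for $\hat\beta_{NS}$ and $\hat\beta_{IS}$, and $k=2$ for $\hat\beta_{IT}$.*

*(a) If $\liminf ku^2/\log(n/p)>1$, then w.h.p. the estimator does not exist. For $k=1$, the set $\mathcal P$ is empty w.h.p., so the conclusion covers all $H$ simultaneously.*

*(b) Suppose that $\limsup ku^2/\log(n/p)<1$. For $\hat\beta_{IS}$, suppose also that $n\|H\|$ is bounded by a constant, where $H$ may depend on the data. Then w.h.p. the estimator exists, and uniformly over its versions,*
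$$\|\hat\beta-\beta_0\|=\sqrt{p/n}\,\exp\{(k+o_p(1))u^2/2\}.$$

**Corollary 1.** *Assume C1–C4, $p/n\to0$ and $p/(\log n)^2\to\infty$. For a constant $\lambda>0$, let*
$$\tau=\tau^*-\lambda\sqrt{\frac{\gamma p}{n\log(n/p)}}.$$
*If $\lambda<\sqrt k$, then w.h.p. the estimator does not exist. If $\lambda>\sqrt k$, and $n\|H\|$ is bounded in the case of $\hat\beta_{IS}$, then w.h.p. it exists and*
$$\|\hat\beta-\beta_0\|=(p/n)^{(1-k/\lambda^2)/2+o_p(1)}.$$

In the corollary $\sqrt n\,\Delta\to\infty$. Thus the Kaplan–Meier distribution function passes the level $\tau$ w.h.p., even when the regression equation has no solution.

The idea behind the exponent is as follows. With $b=1-a$, the estimating equation reads $\sum_iw_ib_iX_i=d$. The first coordinate of $d$ is about $n\Delta$, and its other coordinates have total length about $\sqrt{\gamma np}$. A weighted average of covariates must therefore lie at distance $u$ from their mean. Only a fraction of roughly $e^{-u^2/2}$ of the failures lie that far out in the required direction, so the fit must reach well below the end of follow-up to find enough of them. At a fixed point, the smoothing must also reproduce a perturbation with covariance $V$, which doubles the squared distance.

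The loss can be avoided by changing the objective.

**Proposition 1.** *Assume C1–C3, $p/n\to0$, $p/(\log n)^2\to\infty$ and $u\to\infty$. Then w.h.p. $\hat\beta_{PEN}$ exists, and $\|\hat\beta_{PEN}-\beta_0\|=O_p(\sqrt{p/n})$.*

We next fix $\tau$ and allow covariate effects.

**C5.** $X=(z^\top,g^\top)^\top$. The vector $z\in\mathbb R^q$ is bounded, contains the intercept, and has $Ezz^\top$ nonsingular. The law of $(z,T,C)$ does not depend on $n$, and $g\sim N(0,I_{p-q})$ is independent of $(z,T,C)$. For some $\varepsilon_0>0$, $P(T\le\nu\mid z)\ge\tau+\varepsilon_0$ almost surely.

Let $\xi\sim N(0,1)$ be independent of $(z,\omega)$, and define
$$\kappa^*=\sup\Big\{\frac{(E\xi v)^2}{Ev^2}:\ v=v(z,\omega,\xi),\ \ -\tau\le v\le\omega-\tau,\ \ E(zv)=0\Big\}. \tag{4}$$

**Theorem 2.** *Assume C1 and C5, with $\tau$ fixed and $p/n\to\kappa\in(0,1)$. Then $0<\kappa^*<P(\delta=1)$. If $\kappa<\kappa^*$, then w.h.p. $\hat\beta_{NS}$ exists and $\hat\beta_{IS}$ exists for every positive definite $H$. If $\kappa>\kappa^*$, then w.h.p. $\mathcal P$ is empty.*

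## 5 Numerical illustration

The values in this section are computed from the formulas above. Table 1 gives the exponent of $p/n$ in Corollary 1. The usual rate corresponds to the exponent $0.5$.

**Table 1.** Exponent of the estimation error.

| $\lambda$ | Non-smooth or simple algorithm | Iterative algorithm |
|---|---|---|
| 0.9 | no solution | no fixed point |
| 1.2 | 0.153 | no fixed point |
| 1.5 | 0.278 | 0.056 |
| 2 | 0.375 | 0.250 |
| 3 | 0.444 | 0.389 |

For Theorem 2, take $z=1$ and $C=\nu$. An admissible $v$ is $\delta a-\tau$, with $0\le a\le1$ and $E\delta a=\tau$. Hence $\tau^2/\tau^*-\tau^2\le Ev^2\le\tau-\tau^2$. The largest value of $E\xi v$ is $B=\tau^*\mathcal I(\tau/\tau^*)$, attained when $a$ is the indicator of an upper tail of $\xi$. Therefore
$$\frac{B^2}{\tau(1-\tau)}\le\kappa^*\le\frac{\tau^*B^2}{\tau^2(1-\tau^*)}.$$
Table 2 evaluates these bounds at the median, which is identified in every row.

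**Table 2.** Existence threshold for median regression, with bounds rounded outwards.

| Censoring proportion | $\kappa^*$ | Subjects per coefficient, $1/\kappa^*$ |
|---|---|---|
| 30% | 0.226–0.529 | 1.8–4.5 |
| 40% | 0.089–0.135 | 7.4–11.2 |
| 45% | 0.032–0.040 | 25–31 |
| 48% | 0.0075–0.0082 | 122–133 |

## 6 Discussion

These results mark how far the fixed-dimensional theory of KCK can be extended. In the setting of Theorem 1, a margin of smaller order than $\sqrt{p/n}$ rules out the rate $\sqrt{p/n}$ for all three estimators. The iterative estimator is then no longer equivalent to the other two. When $\mathcal P$ is empty, no change of smoothing matrix or smoothing distribution produces a root. Emptiness of $\mathcal P$ can be checked by linear programming before fitting.

Theorem 1 is proved for zero slopes and independent covariates. This suffices to limit any guarantee over a class containing such a model, but it does not give the exponent for other designs. The theorem is sharp on a logarithmic scale, so Table 1 should not be read as a small-sample prediction.

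For the iterative algorithm, we describe all fixed points but do not prove that the iteration reaches one. We also do not treat a finite number of resamples. When $p$ is proportional to $n$, Theorem 2 gives only an upper bound on the threshold for that algorithm.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Rescale time so that $\nu-t_0=1$. This shifts the intercepts of $\beta_0$ and of the estimators equally, and gives $Y_i\le0$ and $\ell(0)=0$. By C2 and C3, $\|\beta_0\|=O(\Delta)=o(\sqrt{p/n})$. It therefore suffices to bound $\|\hat\beta\|$.

Put
$$N=\sqrt{\gamma np},\qquad r=\sqrt{\log(n/p)},$$
so that $n\Delta=N/u$ and $ne^{-r^2/2}=N/\sqrt\gamma$. Split $d=(d_0,\tilde d^\top)^\top$ into its intercept and slope parts, and always write $b_i=1-a_i$. Then $a\in\mathcal P$ if and only if
$$\sum_iw_ib_i=d_0,\qquad\sum_iw_ib_ig_i=\tilde d. \tag{5}$$
The letters $c$ and $K$ denote positive constants that may change between lines. We use four standard facts. Inequalities involving the data hold w.h.p.

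**(F1)** Since $P(Z\ge\nu)>0$, the Kaplan–Meier estimator is uniformly $\sqrt n$-consistent before $\nu$ (Gill 1980). Thus $\max_i|w_i-\omega_i|=O_p(n^{-1/2})$ and $\delta_i\le w_i\le K\delta_i$. It follows that
$$d_0=N/u+O_p(\sqrt n),\qquad n^{-1}\sum_i(w_i-\tau)^2\to_p\gamma .$$
The set $\mathcal C=\{i:\delta_i=0,Z_i=\nu\}$ has at least $cn$ elements.

**(F2)** Condition on all the $(Z_i,\delta_i)$. Sub-Gaussian tail bounds and Bernstein's inequality give
$$\|\tilde d\|=(1+o_p(1))N,\qquad \|\tilde d\|_\infty\le K\sqrt{n\log n},$$
$$\max_i\|g_i\|_\infty\le K\sqrt{\log n},\qquad \max_i\big|\|X_i\|^2/p-1\big|=o_p(1).$$

**(F3)** For bounded coefficients $\alpha_i$ independent of the covariates, $\|\sum_i\alpha_i(X_iX_i^\top-I_p)\|=O_p(\sqrt{np})$. This follows from Bernstein's inequality on a net of the sphere (Vershynin 2018, Section 4.6).

**(F4)** For $m$ independent copies of $g$, empirical and true half-space probabilities differ uniformly by $O_p(\sqrt{p/m})$ (Vershynin 2018, Theorem 8.3.23). For deterministic $h\to0$ with $h\ge\sqrt{p/n}$, let
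$$D_h=\{i:\delta_i=1,\ Y_i\ge-h\}.$$
By C1 and C3, $|D_h|\ge cnh$. Since $D_h$ is independent of the covariates, the half-space error on $D_h$ is $O_p\{\sqrt{p/(nh)}\}$.

### A.2 The resampling variance

**Lemma 1.** *W.h.p., uniformly over $a\in\mathcal P$, the matrix $V=V(a)$ satisfies:*

*(i) $\|V\|\le Kn$;*

*(ii) $\operatorname{tr}V=(1+o(1))N^2$ and $\operatorname{tr}V^{1/2}\ge(1-o(1))\sqrt p\,N$;*

*(iii) $V$ is positive definite and $\max_iX_i^\top V^{-1}X_i\le Kp/n$.*

*Proof.* Order the subjects by $Z_i$, breaking ties among censored subjects arbitrarily. With $s_j=\sum_{l>j}\eta_l$,
$$w_i^*=\delta_i\prod_{j<i:\,\delta_j=0}(1+\eta_j/s_j), \tag{6}$$
and $w_i$ is the value at $\eta\equiv1$. Every index $j$ preceding a failure has $n-j\ge|\mathcal C|\ge cn$.

For such $j$ and each fixed $m$, the $L^m$ norms of $s_j-(n-j)$ and $1/s_j$ are $O(\sqrt n)$ and $O(1/n)$, respectively. The second bound follows from C4 and the arithmetic–geometric mean inequality. Hence
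$$\log\Big(1+\frac{\eta_j}{s_j}\Big)-\log\Big(1+\frac1{n-j}\Big)-\frac{\eta_j-1}{n-j}$$
has $L^m$ norm $O(n^{-3/2})$. The linear terms are independent and centred. Summing shows that $\log w_i^*-\log w_i$ has $L^m$ norm $O(n^{-1/2})$ for each failure $i$. Also $w_i^*\le s_0/s_{i-1}$ has bounded moments. Hölder's inequality now gives
$$\max_iE_*\{\eta_i^2(w_i^*-w_i)^2\}\le K/n.$$

The perturbed estimating function is
$$U^*=\sum_i\eta_i(w_ia_i-\tau)X_i+R_1,\qquad R_1=\sum_i\eta_i(w_i^*-w_i)a_iX_i .$$
By (F3), $E_*\|R_1\|^2\le Kn$, and the first sum has covariance of norm at most $Kn$. This proves (i).

Next write $U^*-E_*U^*=U_1+R_2$, where $U_1=\sum_i(\eta_i-1)(w_i-\tau)X_i$. By (5),
$$E_*\|R_2\|^2\le Kn+Kp\sum_iw_i^2b_i^2\le Kn+Kp\,d_0=o(N^2).$$
The covariance $V_1$ of $U_1$ satisfies $\|V_1-n\gamma I_p\|=o(n)$, which gives the first part of (ii). The vector $V_1^{-1/2}U_1$ has identity covariance. Applying Cauchy–Schwarz in an eigenbasis of $V$ gives
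$$\operatorname{tr}V^{1/2}\ge E_*\{(V_1^{-1/2}U_1)^\top(U_1+R_2)\}\ge\operatorname{tr}V_1^{1/2}-o(\sqrt p\,N).$$
This is the second part.

For (iii), formula (6) shows that $w_i^*$ depends on $(\eta_j)_{j\in\mathcal C}$ only through their sum and is nonincreasing in that sum. Thus $\operatorname{Cov}_*(\eta_iw_i^*,\eta_j)=-c_i\le0$, with the same $c_i$ for all $j\in\mathcal C$. Put $\mu=\sum_ia_ic_iX_i$, with first coordinate $\mu_0\ge0$. Let $B=\tau I_p+\mu e_1^\top$, where $e_1$ is the first basis vector. Then $\operatorname{Cov}_*(U^*,\eta_j)=-BX_j$ for $j\in\mathcal C$. Bessel's inequality and (F3) give
$$V\succeq B\Big(\sum_{j\in\mathcal C}X_jX_j^\top\Big)B^\top\succeq cnBB^\top .$$
The matrix $B$ is invertible, and $B^{-1}X_i=\tau^{-1}\{X_i-\mu/(\tau+\mu_0)\}$. Since $\|\mu\|\le\mu_0\max_l\|X_l\|$, we have $\|B^{-1}X_i\|^2\le Kp$. This proves (iii). ∎

For $a\in\mathcal P$, define
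$$\Gamma=\sum_iw_i\mathcal I(b_i),\qquad M=\sum_iw_ib_i|Y_i|.$$
At a fixed point, put $S=V(a)^{1/2}$ and $L=A^{-1}S$. Then $H=LL^\top$, $\sigma_i=\|L^\top X_i\|$, and
$$S=AL=\sum_iw_i\mathcal I(b_i)\,X_i(L^\top X_i/\sigma_i)^\top .$$
Take the traces of $S$ and $L^\top S$. Lemma 1(ii) and (F2) give
$$\Gamma\ge(1-o(1))N,\qquad \sum_iw_i\mathcal I(b_i)\sigma_i=\operatorname{tr}(L^\top S)\le2N\|L\|_F, \tag{7}$$
where $\|\cdot\|_F$ is the Frobenius norm.

### A.3 Non-existence and the lower bound

**Lemma 2.** *Fix $\varepsilon\in(0,1/4)$ and $\alpha\in[0,1]$. Put $\rho=1+\alpha^2$ and $\bar u=\min(u,2r)$. Let $h=h_n\in(0,\infty]$ be deterministic. Then w.h.p. every $a\in\mathcal P$ satisfies*
$$N+\alpha\Gamma\le(1-\varepsilon)\rho N+\frac Mh+o_p(N)+O_p\Big(n\min(h,1)\,e^{-(1-3\varepsilon)\rho\bar u^2/2}\Big), \tag{8}$$
*with remainder terms that do not depend on $a$.*

*Proof.* Define
$$f_i=\{\tilde d-(w_i-\tau)g_i\}/N,\qquad \xi_i=g_i^\top f_i .$$
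By (F1), $d_0\le(1+o_p(1))N/\bar u$. Using (5) and (F2),
$$\sum_iw_ib_i\xi_i=\|\tilde d\|^2/N+O(pd_0/N)=N+o_p(N).$$

Let $W_1$ be standard normal. For real $x$ and $b\in[0,1]$,
$$bx+\alpha\mathcal I(b)=E\{(x+\alpha W_1)I[W_1>\Phi^{-1}(1-b)]\}\le E(x+\alpha W_1)_+\le e^{\bar ux+\alpha^2\bar u^2/2},$$
where the last step uses $\bar u\ge1$. Put $s=(1-\varepsilon)\rho\bar u$ and apply this with $x=\xi_i-s-|Y_i|/h$. Summing with weights $w_i$ gives
$$\sum_iw_ib_i\xi_i+\alpha\Gamma\le sd_0+\frac Mh+K\sum_i\delta_ie^{-|Y_i|/h}\,e^{\bar u(\xi_i-s)+\alpha^2\bar u^2/2}. \tag{9}$$
Here $sd_0\le(1-\varepsilon)\rho N+o_p(N)$.

It remains to bound the last sum. By (F2), w.h.p. all the events
$$\mathcal E_i=\{\|f_i\|^2\le1+\varepsilon/2,\ \ \|f_i\|_\infty\le K\sqrt{(\log n)/p}\}$$
occur. The vector $g_i$ is independent of $(f_i,Y_i,\delta_i)$. Condition C2 implies $\log Ee^{xg_{ij}}\le x^2/2+K|x|^3$ for all real $x$. Since $\bar u\sqrt{(\log n)/p}\to0$, on $\mathcal E_i$ we have, for large $n$,
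$$E(e^{\bar u\xi_i}\mid f_i,Y_i,\delta_i)\le e^{(1+\varepsilon)\bar u^2/2}.$$
By C3, $E(\delta_ie^{-|Y_i|/h})\le K\min(h,1)$. Also
$$(1+\varepsilon+\alpha^2)\bar u^2/2-s\bar u\le-(1-3\varepsilon)\rho\bar u^2/2 .$$
Insert the indicators of $\mathcal E_i$ in the last sum of (9) and apply Markov's inequality. ∎

*Proof of Theorem 1(a).* Choose $\varepsilon$ so that $(1-3\varepsilon)k\bar u^2\ge(1+\varepsilon)r^2$ for large $n$. Apply Lemma 2 with $h=\infty$ and $\alpha=k-1$, so that $\rho=k$. Both remainders are $o_p(N)$.

For $k=1$, any $a\in\mathcal P$ would give $N\le(1-\varepsilon)N+o_p(N)$. For $k=2$, any fixed point would give $2N\le2(1-\varepsilon)N+o_p(N)$, by (7). Both inequalities fail w.h.p. ∎

For the rest of Appendix A, assume the condition of part (b). Then $\bar u=u$ for large $n$, and
$$d_0=(1+o_p(1))N/u,\qquad \sqrt{n\log n}=o_p(d_0). \tag{10}$$

*Proof of the lower bound in Theorem 1(b).* Fix $\varepsilon\in(0,1/4)$ and set
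$$h=\sqrt{p/n}\;e^{(1-4\varepsilon)ku^2/2},\qquad h'=h/u .$$
Then $h'\to0$, and $h'\ge\sqrt{p/n}$ for large $n$. The remainders in (8) are $o_p(N)$ whenever $\rho\ge k$. We show that w.h.p. no solution has $\|\beta\|\le h'$.

Every solution satisfies
$$0\le E(Y_i-X_i^\top\beta+\sigma_iW_1)_+=b_i(Y_i-X_i^\top\beta)+\sigma_i\mathcal I(b_i),$$
where the expectation is over $W_1$, and $\sigma_i=0$ in the non-smooth case. Since $Y_i\le0$, summing and using (5) gives
$$M\le-d^\top\beta+\sum_iw_i\sigma_i\mathcal I(b_i)\le2N\|\beta\|+\sum_iw_i\sigma_i\mathcal I(b_i). \tag{11}$$

Suppose $k=1$ and $\|\beta\|\le h'$. Then $\max_i\sigma_i\le K\sqrt{p/n}=o(h)$, so $M/h\le o(N)+o(1)\Gamma$. Apply (8) with $\alpha=\sqrt\varepsilon$. The term $\alpha\Gamma$ absorbs $o(1)\Gamma$, leaving $N\le(1-\varepsilon^2)N+o_p(N)$. This fails w.h.p.

Suppose $k=2$ and $\|\beta\|\le h'$. We first show that $\|L\|_F\le Kh'$. For $i\in D_{h'}$,
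$$b_i\ge P_W\{X_i^\top(\beta+LW)<-h'\}.$$
By (F4), the average of the right side over $D_{h'}$ is at least
$$P\{X^\top\beta+X^\top LW<-h'\}-o_p(1),$$
uniformly in $(\beta,L)$, where $X$ is a fresh covariate vector.

The variable $X^\top LW$ is symmetric, with variance $\|L\|_F^2$ and fourth moment at most $K\|L\|_F^4$. The Paley–Zygmund inequality gives $P(X^\top LW<-\|L\|_F/2)\ge c_1>0$. Chebyshev's inequality gives $P(|X^\top\beta|>K_1h')\le c_1/2$ for a suitable $K_1$. If $\|L\|_F\ge2(K_1+1)h'$, it follows that
$$d_0=\sum_iw_ib_i\ge cnh'\ge c\sqrt{np},$$
which contradicts (10).

Thus $\|L\|_F\le Kh'$. Equations (7) and (11) give $M/h=o(N)$. Applying (8) with $\alpha=1$ yields $2N\le2(1-\varepsilon)N+o_p(N)$, which again fails w.h.p. Since $\varepsilon$ is arbitrary and $\log u=o(u^2)$, the lower bound follows. ∎

### A.4 Existence and the upper bound

Fix $\varepsilon>0$ so small that, with $R=(1+3\varepsilon)\sqrt k\,u$,
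$$h_+=\sqrt{p/n}\;e^{(1+2\varepsilon)R^2/2}\longrightarrow0.$$
It suffices to prove existence and the bound $\|\hat\beta\|\le Kh_+$. The next proof bounds half-space probabilities by exponential tilting, in the manner used for random polytopes by Dyer et al. (1992).

**Lemma 3.** *For a sufficiently small constant $c_0>0$, let*
$$\mathcal K=\{\zeta=(\zeta_0,\tilde\zeta^\top)^\top:\ \|\zeta\|_\infty\le c_0d_0,\ \ \|\tilde d-\tilde\zeta\|\le(1+2\varepsilon)\sqrt k\,N\},$$
*and put $\chi(\theta)=\max_{\zeta\in\mathcal K}\zeta^\top\theta$. Then w.h.p., for all $\theta\in\mathbb R^p$,*
$$\ell(\theta)\ge\chi(\theta)-2h_+d_0,\qquad \chi(\theta)\ge c_0d_0\|\theta\|. \tag{12}$$

*Proof.* We first claim that there is $\varrho>0$ such that, for large $n$,
$$P(e^\top g\ge e^\top y)\ge c\,\exp\{-(1+\varepsilon)R^2/2\} \tag{13}$$
whenever $\|e\|=1$, $\|y\|\le R$ and $\|y\|_\infty\le\varrho$.

Let $\Lambda_j$ be the cumulant generating function of $g_j$. By C2, $\Lambda_j''(s)=1+O(|s|)$ for $|s|\le1$, uniformly in $j$. For small $\varrho$ we can therefore solve $\Lambda_j'(s_j)=y_j$, with
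$$s_jy_j-\Lambda_j(s_j)\le(1+\varepsilon/2)y_j^2/2,\qquad s_j^2\Lambda_j''(s_j)\le2y_j^2 .$$
Let $Q$ have density $\exp\sum_j\{s_jg_j-\Lambda_j(s_j)\}$ with respect to the law of $g$.

Under $Q$, the coordinates are independent with means $y_j$, variances bounded away from zero, and bounded fourth moments. A centred variable $F$ satisfies $P(F\ge0)\ge(EF^2)^2/(4EF^4)$, by Hölder's inequality. Hence $Q(e^\top g\ge e^\top y)\ge c$. The logarithm of the density has $Q$-mean at most $(1+\varepsilon/2)R^2/2$ and $Q$-variance at most $2R^2$. It exceeds $(1+\varepsilon)R^2/2$ with $Q$-probability at most $32/(\varepsilon R)^2\to0$. Changing measure proves (13).

The half-space error on $D_{h_+}$ is negligible relative to (13), because
$$\sqrt{p/(nh_+)}\;e^{(1+\varepsilon)R^2/2}=\sqrt{h_+}\;e^{-\varepsilon R^2/2}\to0 .$$
Thus w.h.p. each half-space in (13) contains at least
$$cnh_+e^{-(1+\varepsilon)R^2/2}=c\sqrt{np}\;e^{\varepsilon R^2/2}\ge N$$
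of the vectors $g_i$, $i\in D_{h_+}$.

Fix $m\in(0,N]$ and an admissible $y$. Consider the compact convex set of sums $\sum_iw_ib_ig_i$, where $b\in[0,1]^n$ is supported on $D_{h_+}$ and $\sum_iw_ib_i=m$. Failures have $w_i\ge1$, so all the weight can be placed in any one half-space in (13). The support function of this set in direction $e$ is therefore at least $me^\top y$. By separation, the set contains $my$.

For $\zeta\in\mathcal K$, take $m=d_0-\zeta_0$ and $y=(\tilde d-\tilde\zeta)/m$. By (10) and (F2), a small $c_0$ ensures that $0<m\le2d_0\le N$, $\|y\|\le R$ and $\|y\|_\infty\le\varrho$. Hence some $b$ supported on $D_{h_+}$ has $\sum_iw_ib_iX_i=d-\zeta$. By (1),
$$\ell(\theta)\ge\sum_iw_ib_i(Y_i-X_i^\top\theta)+d^\top\theta\ge\zeta^\top\theta-2h_+d_0 .$$
This is the first inequality in (12). The second holds because $d_0=o_p(N)$, so $\mathcal K$ contains the Euclidean ball of radius $c_0d_0$ about zero. ∎

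*The case $k=1$.* By (12), $\ell$ is coercive. Every minimizer has $\ell(\hat\beta_{NS})\le\ell(0)=0$, so $\|\hat\beta_{NS}\|\le2h_+/c_0$.

Jensen's inequality gives $\ell_H\ge\ell$, so $\ell_H$ is also coercive. Choose a deterministic $\bar\sigma=K\sqrt{p/n}$ that bounds all $\sigma_i$ w.h.p. By the density bound in C3,
$$\ell_H(0)\le K\sum_i\delta_iE_{W_1}(Y_i+\bar\sigma W_1)_+=O_p(n\bar\sigma^2)=O_p(p)=o_p(h_+d_0).$$
Comparing a minimizer with zero gives $\|\hat\beta_{IS}\|\le3h_+/c_0$ w.h.p.

*The case $k=2$: error bound.* For $a\in\mathcal P$, write $S=V(a)^{1/2}$. For a $p\times p$ matrix $L$, define
$$J_a(\beta,L)=E_W\,\ell(\beta+LW)-\operatorname{tr}(SL).$$
This function is jointly convex. The parametrization is familiar from Gaussian variational approximation (Challis and Barber 2013), and the linear term corresponds to the random perturbation of an estimating equation in Parzen et al. (1994). At nonsingular $L$, with $H=LL^\top$,
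$$\nabla_\beta J_a=U\{a(\beta,H)\},\qquad\nabla_LJ_a=A(\beta,H)L-S. \tag{14}$$

Let $\zeta=(1+\varepsilon)SW$. By Lemma 1, the variances of $\|\zeta\|^2$ and $\tilde d^\top\tilde\zeta$ are $O(pn^2)=o(N^4)$. Hence, with $W$-probability tending to one uniformly in $a$,
$$\|\zeta\|_\infty\le K\sqrt{n\log n},\qquad\|\tilde d\pm\tilde\zeta\|^2\le\{1+(1+\varepsilon)^2+o(1)\}N^2 .$$
By (10), the symmetric event $\mathcal E=\{\zeta\in\mathcal K,\ -\zeta\in\mathcal K\}$ has probability $1-o(1)$. Therefore
$$E_W(I[\mathcal E]W)=0,\qquad E_W(I[\mathcal E]WW^\top)\succeq(1-o(1))I_p .$$

Given $L$, choose an orthogonal $O$ such that $SLO$ is symmetric and positive semidefinite. Then $\operatorname{tr}(SLO)\ge|\operatorname{tr}(SL)|$. Since $\chi\ge0$ and $OW$ has the law of $W$,
$$E_W\chi(\beta+LW)\ge(1+\varepsilon)E_W\{I[\mathcal E]\,W^\top S(\beta+LOW)\}\ge(1+\varepsilon/2)\,|\operatorname{tr}(SL)| .$$
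Combine this with (12) and the bound $E_W\|\beta+LW\|\ge c(\|\beta\|+\|L\|_F)$. Uniformly in $a\in\mathcal P$,
$$J_a(\beta,L)\ge cd_0(\|\beta\|+\|L\|_F)-2h_+d_0. \tag{15}$$

At any fixed point, the gradient (14) vanishes at $(\beta,A^{-1}S)$. By convexity, the value of $J_a$ there is at most $J_a(0,0)=0$. Thus (15) gives $\|\hat\beta_{IT}\|\le Kh_+$.

*The case $k=2$: existence.* By (12), $\ell$ has a minimizer, so the compact convex set $\mathcal P$ is nonempty. By (15), each $J_a$ has minimizers, and for large $n$ they all lie in
$$\mathcal B=\{(\beta,L):\|\beta\|+\|L\|_F\le1\}.$$
Map $(a,\beta,L)\in\mathcal P\times\mathcal B$ to the set
$$\Big(\operatorname*{argmax}_{a'\in\mathcal P}\sum_iw_i\big\{a_i'(X_i^\top\beta-Y_i)+\mathcal I(a_i')\|L^\top X_i\|\big\}\Big)\times\operatorname{argmin}J_a .$$
The values are nonempty and convex. The graph is closed, since $V(a)$ and both objectives are continuous. Kakutani's theorem gives a fixed point $(a,\beta,L)$ of this correspondence.

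We show that $L$ is nonsingular. Otherwise, let $\Pi$ be the orthogonal projection onto $\ker L$, of rank $j\ge1$. Along the path $L+sS^{-1}\Pi$, the squared smoothing scale of subject $i$ is
$$\|L^\top X_i\|^2+s^2\|\Pi S^{-1}X_i\|^2 .$$
The right derivative of $J_a$ at $s=0$ is therefore
$$\phi(0)\sum_{i\in\mathcal N}w_i\|\Pi S^{-1}X_i\|-j,\qquad\mathcal N=\{i:\delta_i=1,\ L^\top X_i=0,\ Y_i=X_i^\top\beta\}.$$
Failure times have conditional densities. So, almost surely, any set of failures fitted exactly by one $\beta$ has linearly independent covariate vectors. Those indexed by $\mathcal N$ lie in $\ker L^\top$, which gives $|\mathcal N|\le j$. By Lemma 1(iii), each summand is $O(\sqrt{p/n})$. The derivative is negative, contradicting minimality.

Hence $H=LL^\top$ is positive definite. By (14), $a(\beta,H)\in\mathcal P$ and $A(\beta,H)L=V(a)^{1/2}$. For each failure, $a_i(\beta,H)$ is the unique maximizer over $[0,1]$ of the corresponding summand in the argmax. Thus $a_i=a_i(\beta,H)$ for all failures. These are the only coordinates on which $V$ depends, so $(\beta,H)$ solves (2). Letting $\varepsilon\downarrow0$ completes the proof of Theorem 1. ∎

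Corollary 1 follows by substituting $u^2=\log(n/p)/\lambda^2$.

## Appendix B. Proof of Proposition 1

Keep the time scale of Appendix A, and let $F$ be the objective (3). It is convex and $F(0)=0$. Consider any $\theta$ with $\|\theta\|=K_2\sqrt{p/n}$, where $K_2\ge4$ is a constant. By the Paley–Zygmund inequality, at least one of the events
$$\{X^\top\theta\ge\|\theta\|/2\},\qquad\{X^\top\theta\le-\|\theta\|/2\}$$
has probability at least $c$.

In the first case, (F4) for the whole sample shows that the penalty is at least $cn\|\theta\|^2$. In the second, apply (F4) with $h=\|\theta\|/4$. At least $cn\|\theta\|$ failures then have $Y_i-X_i^\top\theta\ge\|\theta\|/4$. Thus w.h.p., uniformly on the sphere,
$$F(\theta)\ge cn\|\theta\|^2-2N\|\theta\|,$$
with $c$ independent of $K_2$. For large $K_2$ the right side is positive. By convexity, $F$ attains its minimum and every minimizer lies inside the sphere. Since $\|\beta_0\|=o(\sqrt{p/n})$, the result follows. ∎

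## Appendix C. Proof of Theorem 2

We use the Gaussian min–max theorem of Gordon (1988), in the form of Thrampoulidis et al. (2015, Theorem 3). Zhang et al. (2022) used it to study existence in Cox regression.

Let the matrix $\mathbf G\in\mathbb R^{n\times(p-q)}$ and the vectors $\boldsymbol\xi\in\mathbb R^n$, $\boldsymbol\zeta\in\mathbb R^{p-q}$ have independent standard normal entries. For a nonempty compact set $\mathcal V\subset\mathbb R^n$, put
$$F_1=\min_{v\in\mathcal V}\|\mathbf G^\top v\|,\qquad F_2=\min_{v\in\mathcal V}(\|\boldsymbol\zeta\|\|v\|-\boldsymbol\xi^\top v)_+ .$$
The theorem states that $P(F_1<s)\le2P(F_2\le s)$ for all $s$. If $\mathcal V$ is convex, it also gives $P(F_1>s)\le2P(F_2\ge s)$. Letting $s\downarrow0$,
$$P(F_1=0)\le2P(F_2=0),\qquad\text{and, for convex }\mathcal V,\quad P(F_1>0)\le2P(F_2>0). \tag{16}$$
We apply this conditionally on the $(z_i,Z_i,\delta_i)$, with the $g_i^\top$ as the rows of $\mathbf G$. The bound $\max_i|w_i-\omega_i|=o_p(1)$ in (F1) requires only C1.

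*Bounds on $\kappa^*$.* Write an admissible $v$ as $\omega a-\tau$, with $0\le a\le1$. Since $E(\omega\mid z)=P(T\le\nu\mid z)$, the choice
$$a^\circ=\tau/P(T\le\nu\mid z)$$
is admissible and bounded away from zero and one. Adding a small multiple of $\operatorname{sign}(\xi)$ preserves admissibility and makes $E\xi v>0$. Thus $\kappa^*>0$.

On $\{\delta=0\}$ we have $v=-\tau$, so Cauchy–Schwarz gives
$$(E\xi v)^2=(E\delta\xi v)^2\le P(\delta=1)\{Ev^2-\tau^2P(\delta=0)\}.$$
As $Ev^2$ is bounded, $\kappa^*<P(\delta=1)$.

*Non-existence.* Let $\kappa>\kappa^*$ and
$$\mathcal V=\Big\{v:-\tau\le v_i\le w_i-\tau\ \text{for all }i,\ \ \sum_iz_iv_i=0\Big\}.$$
The set $\mathcal P$ is nonempty exactly when $\mathcal V$ is nonempty and $F_1=0$. By (16), it suffices to show that w.h.p. no $v\in\mathcal V$ satisfies $\boldsymbol\xi^\top v\ge\|\boldsymbol\zeta\|\|v\|$.

Every subsequence has a further subsequence along which the following hold almost surely: $\max_i|w_i-\omega_i|\to0$, $\|\boldsymbol\zeta\|^2/n\to\kappa$, and the empirical law of $(z_i,w_i,\xi_i)$ converges to that of $(z,\omega,\xi)$ together with its second moments. Suppose that such a vector $v$ exists infinitely often along this subsequence.

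Take a weak limit of the empirical laws of $(z_i,w_i,\xi_i,v_i)$. The $z_i$ and $v_i$ are bounded, so the limit satisfies
$$-\tau\le v\le\omega-\tau,\qquad E(zv)=0,\qquad E\xi v\ge(\kappa Ev^2)^{1/2}.$$
Replacing $v$ by $E(v\mid z,\omega,\xi)$ preserves these relations. Since $Ev^2\ge\tau^2P(\delta=0)>0$, this contradicts (4).

*Existence.* Let $\kappa<\kappa^*$. By (4) and the symmetry of $\xi$, some admissible $v=\omega a-\tau$ has $E\xi v>(\kappa Ev^2)^{1/2}$. Mixing $a$ with a small amount of $a^\circ$, we may assume that $2\varepsilon\le a\le1-2\varepsilon$ for some $\varepsilon>0$. Let
$$\mathcal V=\Big\{(w_ia_i-\tau)_{i\le n}:\ a_i\in[\varepsilon,1-\varepsilon],\ \ \sum_iz_i(w_ia_i-\tau)=0\Big\}.$$
This set is compact and convex. Put $\bar a_i=a(z_i,\omega_i,\xi_i)$ and
$$\vartheta=\Big(\sum_iw_iz_iz_i^\top\Big)^{-1}\sum_iz_i(w_i\bar a_i-\tau).$$
By the law of large numbers, $\vartheta=o_p(1)$. The choice $a_i=\bar a_i-z_i^\top\vartheta$ therefore gives, w.h.p., a vector $v\in\mathcal V$ with $\boldsymbol\xi^\top v>\|\boldsymbol\zeta\|\|v\|$. Hence $F_2=0$ w.h.p. By (16), w.h.p. some $a\in[\varepsilon,1-\varepsilon]^n$ has $U(a)=0$.

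Since $\kappa<P(\delta=1)$, w.h.p. there are more than $p$ failures. Their $z_i$ span $\mathbb R^q$ w.h.p. and their $g_i$ are Gaussian, so their covariate vectors span $\mathbb R^p$. Thus $U([0,1]^n)$ contains a neighbourhood of zero. By (1),
$$\ell(\beta)\ge\max_{a\in[0,1]^n}U(a)^\top\beta-\sum_iw_i|Y_i|,$$
so $\ell$ is coercive. Every $\ell_H\ge\ell$ is coercive as well, and all these functions attain their minima. ∎
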